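# A CRITICAL BANDWIDTH FOR THE OPTIMALITY OF CIRCULAR WINDOWS IN ESTIMATING THE TWO-POINT CORRELATION FUNCTION AT SHORT DISTANCES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The precision of a pair-count estimate of the two-point correlation function (2PCF) depends on the expected number of pairs with distance in $[r-h,r+h]$. We ask which planar window of area $\pi R^2$ maximizes this number for a Poisson process. When $r/R$ is small, the answer depends on the bandwidth $h\le r$. Let $h_c=\sqrt3\,r^2/(2\pi R)$. If $h/h_c$ exceeds a fixed constant greater than one, the disc is the unique optimum among all measurable windows. If $h\le0.86h_c$, a cogwheel is better. When $2\pi R/r$ is an integer, $0.86$ can be replaced by any constant less than one, so the constant in $h_c$ is sharp. The same transition holds for the exact variance of the Landy–Szalay estimator under complete spatial randomness, with an infinite random catalog. We also show that no window improves on the disc by a fraction larger than $O\{(r/R)^3\}$. At zero bandwidth, this determines the order of the optimal gain in the planar grasshopper problem for short jumps.

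*Key words and phrases:* Bandwidth, grasshopper problem, isoperimetric inequality, Landy–Szalay estimator, observation window, two-point correlation function.

## 1. Introduction

Before a spatial point pattern is recorded, someone has to decide where to record it. An ecologist marks out a plot in which every tree will be mapped, and an astronomer picks a field to be imaged. The budget often fixes the area of this window but leaves its shape free. Shape matters for the study of clustering, because the two-point correlation function (2PCF) is estimated from pairs of points, and a pair is lost when either member falls outside.

Jang and Loh (2017) found the bandwidth that minimizes the asymptotic mean squared error (AMSE) of the estimator of Landy and Szalay (1993) in a given window. In their formula, a geometric functional $|W_0|$ of the window acts as the sample size. We reverse the question and look for the best window at a given bandwidth.

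Astronomers have compared survey geometries within restricted families (Colombi, Szapudi and Szalay (1998); Kilbinger and Schneider (2004)). For a regular window, the loss of pairs at short distances is proportional to the perimeter to first order (Ripley (1988)), which suggests the disc. Yet Goulko and Kent (2017), who met the same functional while studying Bell inequalities, proved that the disc is never optimal for pairs at one exact distance. We know of no work on what happens when distances are binned.

We show that binning restores the optimality of the disc, and we find the bandwidth at which it does so. For windows of area $\pi R^2$ and pairs at distance $r$, put
$$h_c=\eta_c\frac{r^2}{R},\qquad \eta_c=\frac{\sqrt3}{2\pi}.$$
Fix $\gamma>0$ and let $r/R$ be sufficiently small.

- If $(1+\gamma)h_c\le h\le r$, the disc is the unique best window (Theorem 2).
- If $(h/h_c)^2\le1-\kappa^2-\gamma$, where $|\kappa|\le1/2$ is the distance from $2\pi R/r$ to the integers, a cogwheel is better (Theorem 1).
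- For every $h\in[0,r]$, the relative gain over the disc is at most of order $(r/R)^3$. This order is attained when $h\le0.86h_c$ (Theorem 3).

Sections 1.1 and 1.2 fix notation and review related geometry. Section 2 treats cogwheels, and Section 3 proves the bounds for arbitrary windows. Section 4 applies them to the Landy–Szalay estimator, and Section 5 discusses what remains open.

### 1.1. Pair counts and the observation window

A window is any Borel set $W\subset\mathbb R^2$ of area $\pi R^2$. It may be unbounded, disconnected, or full of holes. Let $B$ be the disc of radius $R$ about the origin.

For $0\le h\le r$, let $Z$ be uniform on the annulus $\{r-h\le|z|\le r+h\}$, or on the circle of radius $r$ if $h=0$. Write $S=|Z|$. With $X$ uniform on $W$ and independent of $Z$, define
$$p(W)=\Pr(X+Z\in W).$$
A Poisson process of intensity $\lambda$ has on average $4\pi rh\lambda^2|W|p(W)$ ordered pairs in $W$ with distance in $[r-h,r+h]$. This is $\mathsf E(RR)$ in the notation of Jang and Loh (2017), and the variance term of their AMSE is inversely proportional to it. For $h=0$, their $|W_0|$ equals $2\pi r|W|p(W)$. We therefore want to maximize $p(W)$.

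The problem is scale invariant, so we take $R=1$ except in the statements of theorems. We measure departure from a disc by
$$D(W)=\min_{x_0}\int_{(W-x_0)\triangle B}|\psi(x)|\,dx,\qquad \psi(x)=\frac{|x|^2-1}{|x|^2+1}.$$
For general $R$, we apply this to $W/R$. The integral equals $\int_W\psi(x-x_0)\,dx-\int_B\psi$. It is continuous in $x_0$ and tends to its supremum at infinity, so the minimum exists. Splitting the plane according to whether $|\psi|<D^{1/2}$ shows that, at the minimizer,
$$|(W-x_0)\triangle B|\le C\,D(W)^{1/2}.\tag{1.1}$$
In particular, $D$ vanishes only for discs, up to null sets. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 1.2. Isoperimetric results for pair counts

When $h=r$, the density of $Z$ is radially nonincreasing, and the disc is optimal by the inequality of Riesz (1930). Stability results are also known for decreasing kernels (Figalli et al. (2015)). These results do not apply when $h<r$. See Cesaroni and Novaga (2018) for the existence theory with general kernels.

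The case $h=0$ is the grasshopper problem. The simulations of Goulko and Kent (2017) produced cogwheels, with a gain over the disc that appeared to follow a power law in $r$. Llamas et al. (2024) computed the second variation at the disc and traced the instability to boundary waves whose wavelength nearly divides $r$. Averaging their formula over a bin already suggests the value of $h_c$, and our Theorem 1 is a finite-amplitude version of that calculation. Our main task is to exclude all other windows, with the same constant.

Several ideas in the proofs are borrowed. The identity (2.1) is a nonlocal calibration in the sense of Cabré (2020) and Pagliari (2020). Its use parallels the treatment of the ordinary perimeter by Fuglede (1989) and Fusco and Julin (2014). Lemma 1 is a compactness statement of the kind in Ponce (2004), and the chains in Section 3.2 adapt the path method of Diaconis and Stroock (1991).

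We use two published inequalities.

**(I1)** (Fusco, Maggi and Pratelli (2008)). If $G\subset\mathbb R^2$ has finite perimeter and $0<|G|<\infty$, some disc $B'$ of the same area satisfies
$$\left(\frac{|G\triangle B'|}{|G|}\right)^2\le C\left\{\frac{\mathrm{Per}(G)}{2(\pi|G|)^{1/2}}-1\right\}.$$

**(I2)** (Baernstein and Taylor (1976)). Let $\|\cdot\|$ be distance to the nearest integer, and let $0<w\le1/2$. Among sets $F,F'\subset\mathbb R/\mathbb Z$ of given measures, concentric arcs maximize $\int_F\int_{F'}1\{\|y'-y\|\le w\}\,dy'\,dy$.

## 2. Cogwheel Windows

Throughout, $r$ is small. The measure $M(dx,dy)=dx\Pr(x+Z\in dy)$ is symmetric, and maximizing $p$ amounts to minimizing the loss
$$P(W)=M(W\times W^c)=\pi\{1-p(W)\}.$$
If $P_s$ is the loss for the exact distance $s$, then $P=\mathsf EP_S$.

Put $\chi(x)=\min(1,2|x|)$, and define
$$\zeta(x,y)=\tfrac12\{\chi(x)+\chi(y)\}\,\mathrm{sign}(|y|-|x|),\qquad H(x)=\mathsf E\,\zeta(x,x+Z).$$
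Since $\zeta$ is antisymmetric, $\int_WH=\int_{W\times W^c}\zeta\,dM$. Also $\zeta=1$ almost everywhere on $B\times B^c$ with respect to $M$. Let $H_1$ be the value of the radial function $H$ on the unit circle. As $|W|=|B|$, we obtain
$$P(W)-P(B)=\int(H-H_1)(1_W-1_B)\,dx+\int_{W\times W^c}(1-\zeta)\,dM.\tag{2.1}$$

For a uniform unit vector $\Theta$, the mean of $\mathrm{sign}(|x+s\Theta|-|x|)$ is $(2/\pi)\arcsin\min\{1,s/(2|x|)\}$. Since $\chi$ is Lipschitz and $\chi(x)\le2|x|$, it follows that
$$|H|\le Cr\ \text{ everywhere},\qquad H(x)=\frac2\pi\,\mathsf E\arcsin\frac{S}{2|x|}\ \text{ for }|x|\ge\frac34.\tag{2.2}$$

Write $(t,\omega)$ for the point $(1+t)(\cos\omega,\sin\omega)$, and call $\{|t|<\epsilon\}$ the *ring*, for a small $\epsilon$. A pair $(x,y)$ is an *inversion* if $|x|<|y|$, $x\notin W$, and $y\in W$. Let $A$ be the $M$-measure of all inversions, and $A'$ that of the inversions with both points in the ring. By symmetry of $M$, the last term of (2.1) is at least $A+A'$. It equals $2A'$ if $W\triangle B$ lies in the ring.

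To compute $A'$, define
$$I(t,t',\beta)=\Pr\{(t,\omega)\notin W,\ (t',\omega\pm\beta)\in W\},$$
where $\omega$ is uniform and the sign is an independent fair choice. Two points at levels $t<t'$ and distance $s$ subtend an angle $\phi=\phi_s(t,t')$ at the origin, where
$$\sin\frac\phi2=\frac12\left\{\frac{s^2-(t'-t)^2}{(1+t)(1+t')}\right\}^{1/2}.\tag{2.3}$$
The angle $\theta$ between the inner point and the displacement satisfies $(1+t')^2=(1+t)^2+s^2+2(1+t)s\cos\theta$. Changing variables from $\theta$ to $t'$ gives
$$A'=\mathsf E\iint_{\Gamma_S}\frac{2(1+t')}{S|\sin\theta|}\,I\{t,t',\phi_S(t,t')\}\,dt\,dt',\tag{2.4}$$
where $\Gamma_s=\{-\epsilon<t<t'<\epsilon,\ t'-t<s\}$.

Now let $h=\eta r^2$ with $0\le\eta\le\eta_c$. Write $S=r+hU$, where $U$ has density $1/2+O(r)$ on $[-1,1]$. Let $\ell=2\pi/r+\kappa$ be an integer, with $|\kappa|\le1/2$. For $0\le a\le1/4$, consider the cogwheel
$$W=\{x:|x|^2\le1+2ar\cos\ell\omega\}.$$
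It has area $\pi$, and its boundary is $t=u(\omega)=ar\cos\ell\omega+O(r^2)$. Take $\epsilon=r$.

An inversion satisfies $u(\omega)<t<t'\le u(\omega\pm\phi)$, so $\tau=t'-t\le r/2+O(r^2)$. By (2.3), $|\ell\phi-2\pi|\le2\pi\tau^2/r^2+O(r)$. As a function of $\ell\omega$, the boundary has period $2\pi$ and slope at most $r/4+O(r^2)$. Therefore
$$\tau\le u(\omega\pm\phi)-u(\omega)\le\{\pi/4+O(r)\}\,\tau+O(r^2).$$
Since $\pi/4<1$, both $t$ and $t'$ are within $O(r^2)$ of $u(\omega)$.

For all such $t$ and $t'$, (2.3) gives $\phi=r+r^2(\eta U-a\cos\ell\omega)+O(r^3)$. Hence
$$u(\omega\pm\phi)-u(\omega)=\mp r^2Y+O(r^3),\qquad Y=a\sin\ell\omega\,(\kappa+2\pi\eta U-2\pi a\cos\ell\omega).$$
For given $\omega$, $U$ and sign, the inversions thus occupy an area $\frac12r^4(\mp Y)_+^2+O(r^5)$ in the $(t,t')$ plane. On this set the weight in (2.4) is $2/r+O(1)$. Averaging, we find
$$2A'=r^3\,\mathsf EY^2+O(r^4)=\tfrac12a^2r^3\{\kappa^2+(\eta/\eta_c)^2+\pi^2a^2\}+O(r^4).$$
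By (2.2), the first term on the right of (2.1) is
$$-\frac r\pi\{1+O(r)\}\int_0^{2\pi}\frac{u^2}2\,d\omega=-\tfrac12a^2r^3+O(r^4).$$
We add the two terms and minimize over $a$. The minimizer is at most $1/(\pi\sqrt2)<1/4$, so we have proved the following.

**Theorem 1.** *Let $\ell$ be an integer nearest to $2\pi R/r$, and put $\kappa=\ell-2\pi R/r$. Suppose that $\mu=1-\kappa^2-(h/h_c)^2>0$, and let $a=(\mu/2)^{1/2}/\pi$. As $r/R\to0$, the window $W=\{|x|^2\le R^2+2arR\cos\ell\omega\}$ satisfies*
$$p(W)-p(B)=\frac{\mu^2}{8\pi^3}\Big(\frac rR\Big)^3+O\Big\{\Big(\frac rR\Big)^4\Big\},$$
*uniformly in $h$ and $\kappa$.*

## 3. Bounds for Arbitrary Windows

We work along a sequence of triples $(W,r,h)$, with the index suppressed, under two conditions.

(C1) $r\to0$ and $h/r^2\to\eta\in[0,\infty)$.

(C2) $P(W)\le P(B)+o(r)$.

Under (C1), $S=r\{1+o(1)\}$ uniformly. We write $D=D(W)$.

### 3.1. Reduction to a thin ring

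For a set $F$ of finite area, Plancherel's theorem gives
$$\int_F\Pr(x+s\Theta\in F)\,dx=(2\pi)^{-2}\int|\widehat{1_F}(k)|^2J_0(s|k|)\,dk.\tag{3.1}$$
The Bessel function satisfies $1-J_0(z)\ge c\min(1,z^2)$ and $|J_0(z)|\le Cz^{-1/2}$. Splitting the integral at $|k|=|F|^{-1/4}$ shows that
$$\int_F\Pr(x+s\Theta\in F)\,dx\le Cs^{-1/2}|F|^{9/8}\qquad\text{if }|F|\le1\text{ and }s\le1.\tag{3.2}$$

**Lemma 1.** *Under (C1) and (C2), $D\to0$.*

*Proof.* Let $f$ be the convolution of $1_W$ with the Gaussian density of scale $\sigma=r^{1/3}$. Then $\|\nabla^2f\|_1\le C\sigma^{-2}$, and Taylor's formula gives
$$\frac2\pi\,\mathsf E(S)\,\|\nabla f\|_1=\mathsf E\|Z\cdot\nabla f\|_1\le\mathsf E\|f(\cdot+Z)-f\|_1+Cr^{4/3}\le2P(W)+o(r).$$
Since $P(B)\le2\mathsf E(S)$, we have $\|\nabla f\|_1\le2\pi+o(1)$.

Let $n=\lceil\sigma/r\rceil$. The triangle inequality gives $P_{ns}\le nP_s$. Also $1-e^{-\sigma^2|k|^2/2}\le C\{1-J_0(nS|k|)\}$, so (3.1) yields
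$$\|f-1_W\|_1=2\int_W(1-f)\le C\,\mathsf EP_{nS}(W)\le CnP(W)=O(\sigma).$$
By the coarea formula, some $G=\{f>v\}$ with $\sqrt\sigma<v<1-\sqrt\sigma$ has perimeter at most $2\pi+o(1)$. It satisfies $|G\triangle W|=O(\sqrt\sigma)$. Now apply (I1) and $|\psi|\le1$. ∎

Translate $W$ so that the minimum defining $D$ is attained at $x_0=0$, and set
$$\epsilon=\max(r^{1/2},D^{1/24})\to0,\qquad V=W\triangle B,\qquad V_\epsilon=V\cap\{|t|\ge\epsilon\}.$$
Define
$$u(\omega)=\int_{-\epsilon}^{\epsilon}(1_W-1_B)(t,\omega)\,dt,\qquad m=\frac1{2\pi}\int_0^{2\pi}\!\!\int_{-\epsilon}^{\epsilon}|t|\,1_V(t,\omega)\,dt\,d\omega,$$
$$Q=\mathsf E\iint_{\Gamma_S}I\{t,t',\phi_S(t,t')\}\,dt\,dt'.$$
Fourier coefficients on a torus are taken with respect to its uniform probability measure.

**Lemma 2.** *Assume (C1) and (C2).*

*(a) $|\hat u(k)|^2=o(D)$ for $k=0,\pm1$.*

*(b) Suppose that, for some constants $c_0>0$ and $C_0\ge0$,*
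$$Q\ge(1+c_0)\,r^2m/2-o(r^2D)-C_0r^4.\tag{3.3}$$
*Then there is $c>0$ such that eventually $P(W)-P(B)\ge crD-4C_0r^3$.*

*Proof.* (a) We have $m\le CD$ and $|V_{\epsilon/2}|\le CD/\epsilon$. The identity $\int(1_W-1_B)f=0$ holds for $f=1$. By the choice of center, it also holds for both partial derivatives $f$ of $\psi$. These three functions are bounded and Lipschitz, and on the unit circle they equal $1$, $\cos\omega$ and $\sin\omega$. Hence $|\hat u(k)|\le C(m+|V_\epsilon|)\le CD/\epsilon$ for $|k|\le1$. Finally, $D/\epsilon^2\to0$.

(b) We first bound $|V_\epsilon|$. Fix $s$ in the bin and let $A_s$ be the value of $A$ for the exact distance $s$. Put $n=\lfloor\epsilon/(4r)\rfloor$, so that eventually $\epsilon/8\le ns\le\epsilon/2$.

Consider pairs $(x,e)$, with $e$ a unit vector, such that
$$x\cdot e\ge0,\qquad x\notin W,\qquad y=x+nse\in W.$$
The points $x+jse$ have increasing norms, so one of the $n$ steps from $x$ to $y$ is an inversion. These pairs therefore have measure at most $nA_s$, when directions are given total mass one. They arise in two disjoint ways.

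- If $x\in V_\epsilon$ lies inside $B$, then half of all directions have $x\cdot e\ge0$. For these, $y\in W$ unless $y\in V_{\epsilon/2}$.
- If $y\in V_\epsilon$ lies outside $B$, then at least a quarter of all directions have $y\cdot e\ge ns$. For these, $x\notin W$ unless $x\in V_{\epsilon/2}$.

We bound the exceptions by (3.2), use $D^{1/8}\le\epsilon^3$, and average over $s$. This gives
$$\tfrac14|V_\epsilon|\le nA+C\epsilon^{-1/2}(D/\epsilon)^{9/8}\le C\epsilon(A/r+D).$$
Since $D\le Cm+|V_\epsilon|$, it follows that
$$D\le C(m+A/r),\qquad r|V_\epsilon|=o(A+rm).\tag{3.4}$$

By (2.2), $|H-H_1|\le\{1+o(1)\}r|t|/\pi$ in the ring and $|H-H_1|\le Cr$ elsewhere. Thus (2.1) and (3.4) imply
$$P(W)-P(B)\ge\{1-o(1)\}(A+A')-\{2+o(1)\}rm.$$
Choose $\gamma\in(0,1)$ with $(1-\gamma)(1+c_0)>1$. As $A\ge A'$, the first term on the right is eventually at least $\gamma A+2(1-\gamma)A'$. By (2.4), $A'\ge\{2-o(1)\}Q/r$. Inserting (3.3), we get
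$$P(W)-P(B)\ge c(A+rm)-o(rD)-4C_0r^3,$$
and (3.4) finishes the proof. ∎

### 3.2. Chains of pairs

It remains to prove (3.3). We do so by comparing the short inversions counted by $Q$ with inversions across a fixed angle. The next lemma bounds the latter from below. From now on, $t$ and $t'$ range over $(-\epsilon,\epsilon)$.

**Lemma 3.** *Let $\mathbb T$ be a torus and $G\subset(-\epsilon,\epsilon)\times\mathbb T$ a Borel set. Put*
$$u_G(z)=\int\{1_G(t,z)-1_{t<0}\}\,dt,\qquad m_G(z)=\int t\,\{1_G(t,z)-1_{t<0}\}\,dt.$$
*Let $z$ be uniform on $\mathbb T$. Let $Y$ be an independent symmetric shift whose Fourier coefficients are at most $1-\varrho$ outside a set $\mathcal K$ of frequencies, where $0\le\varrho\le1$. Then*
$$\iint_{t<t'}\Pr\{(t,z)\notin G,\ (t',z+Y)\in G\}\,dt\,dt'\ge\varrho\,\mathsf Em_G(z)-\frac12\sum_{k\in\mathcal K}|\hat u_G(k)|^2.$$

*Proof.* Let $F$ and $F'$ be the sections of $G$ at $z$ and $z'$. Let $q(z,z')$ be the area of $\{t<t':t\notin F,\ t'\in F'\}$. Then
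$$\begin{aligned}q(z,z')+q(z',z)&=\int_F(t+\epsilon)\,dt+\int_{F'}(t+\epsilon)\,dt-|F||F'|\\&=m_G(z)+m_G(z')-u_G(z)u_G(z').\end{aligned}$$
Taking $z'=z$ shows that $u_G^2\le2m_G$. The pair $(z,z+Y)$ is exchangeable, so the left side of the claim equals $\mathsf Em_G(z)-\frac12\mathsf E\,u_G(z)u_G(z+Y)$. Parseval's identity gives the result. ∎

Let $\alpha$ be uniform on $[\delta,2\delta]$, and let $U$ now be exactly uniform on $[-1,1]$ and independent of $\alpha$. For $\eta'>0$, the shift $(\pm\alpha,\eta'\alpha U)$ on $(\mathbb R/2\pi\mathbb Z)\times(\mathbb R/\mathbb Z)$ has Fourier coefficients
$$\Lambda(k,j)=\mathsf E\cos(k\alpha)\cos(2\pi j\eta'\alpha U).$$
The law of $(\pm\alpha,\eta'\alpha U)/\delta$ in $\mathbb R^2$ does not depend on $\delta$ and has a density. Its characteristic function is therefore bounded away from one outside every neighborhood of the origin. Near the origin we use its second-order expansion, noting that $4\pi^2\mathsf EU^2=\eta_c^{-2}$. Thus, given $\eta'$ and $\gamma\in(0,1)$, every sufficiently small $\delta$ satisfies
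$$1-\Lambda(k,j)\ge(1-\gamma)\min\{4,\ k^2+(j\eta'/\eta_c)^2\}\,\frac{\mathsf E\alpha^2}2\qquad\text{for all }k,j\in\mathbb Z.\tag{3.5}$$
We always take $\delta<1/4$ and keep it fixed along the sequence. Constants may depend on it.

For $t<t'$ and an integer $n$ with $\delta/4\le nr\le4\delta$, put $\tau=t'-t$ and $t_j=t+j\tau/n$. A chain of $n$ steps of length $s$ through these levels turns through the angle
$$\Phi_n=\Phi_n(s;t,t')=\sum_{j=1}^n\phi_s(t_{j-1},t_j).$$
This is well defined because $\tau/n=o(r)$.

**Lemma 4.** *Uniformly in $t$, $t'$, $n$ and $s\in[r-h,r+h]$,*

*(a) $\Phi_n=nr+o(1)$ and $\Phi_{n+1}-\Phi_n=r\{1+o(1)\}$;*

*(b) $\partial_s\Phi_n=n\{1+o(1)\}$, and both $\partial_t\Phi_n$ and $\partial_{t'}\Phi_n$ equal $-\frac12nr\{1+o(1)\}$.*

*Moreover,*

*(c) $\mathsf E\iint_{t<t'}I\{t,t',\Phi_n(S;t,t')\}\,dt\,dt'\le n^2Q$.*

*Proof.* By (2.3), the $j$th angle is
$$\phi_j=\frac{(s^2-\tau^2/n^2)^{1/2}}{1+(t_{j-1}+t_j)/2}+O(r^3).$$
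The midpoint rule gives $\Phi_n=L(n^2s^2-\tau^2)^{1/2}+O(r^2)$. Here $L=\int_0^1(1+t+v\tau)^{-1}dv=1+o(1)$ does not depend on $n$. This proves (a).

Logarithmic differentiation of (2.3) gives $\partial_s\phi_j=1+o(1)$ and
$$\partial_{t'}\phi_j=-2\tan\frac{\phi_j}2\left\{\frac{\tau}{n^2s^2-\tau^2}+\frac{(j-1)/n}{2(1+t_{j-1})}+\frac{j/n}{2(1+t_j)}\right\}=-r\Big\{\frac jn+o(1)\Big\}.$$
Likewise, $\partial_t\phi_j=-r\{1-j/n+o(1)\}$. Summing over $j$ proves (b).

A chain that starts outside $W$ and ends inside it must enter $W$ at some step. Hence
$$I(t,t',\beta+\beta')\le I(t,t'',\beta)+I(t'',t',\beta'),\tag{3.6}$$
and so $I(t,t',\Phi_n)\le\sum_jI(t_{j-1},t_j,\phi_j)$. Each map $(t,t')\mapsto(t_{j-1},t_j)$ is injective, has Jacobian $1/n$, and takes values in $\Gamma_s$. Each of the $n$ terms therefore contributes at most $nQ$, which proves (c). ∎

### 3.3. Bandwidths above the critical value

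Suppose that $\eta>\eta_c$. Choose $\eta'\in(\eta_c,\eta)$ and $\gamma\in(0,1)$ such that
$$\frac{\eta'}{\eta}(1-\gamma)\min\{4,(\eta'/\eta_c)^2\}>1.\tag{3.7}$$
Then choose $\delta$ so that (3.5) holds and $w=\eta'\alpha$ is always less than $1/2$.

For fixed $t<t'$, the angles that chains can reach form the set
$$\mathcal T=\bigcup_n\Phi_n([r-h,r+h];t,t').$$
It resembles a comb with teeth spaced $r$ apart. The position of the teeth depends on $t$ and $t'$ on a scale much larger than $r$, and we will remove this dependence by rearrangement.

Given $\alpha\in[\delta,2\delta]$, use Lemma 4(a) to choose $n$ with $\Phi_n(r;t,t')=\alpha+rb$ and $|b|\le1$. For $|i|\le3$, Lemma 4 shows that $\Phi_{n+i}$ maps the bin onto an interval with endpoints $\alpha+r\{b+i\pm\eta\alpha+o(1)\}$. Since $\eta'<\eta$, eventually, and uniformly in $t$, $t'$ and $\alpha$,
$$|y|\le1\ \text{ and }\ \|y-b\|\le w\quad\Longrightarrow\quad\alpha+ry\in\mathcal T.\tag{3.8}$$
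Define
$$\bar I(t,t',\alpha)=\frac1{2w}\int_{-1/2}^{1/2}\int_{-1/2}^{1/2}I\{t,t',\alpha+r(y'-y)\}\,1_{\mathcal T}\{\alpha+r(y'-y)\}\,dy\,dy'.$$

We first bound $\bar I$ from above. Averaging over $\alpha$ gives
$$\mathsf E\bar I(t,t',\alpha)\le\{1+o(1)\}\int_{\delta-r}^{2\delta+r}\frac{I(t,t',\beta)1_{\mathcal T}(\beta)}{2\eta'\beta\delta}\,d\beta.$$
On the $n$th tooth we have $\beta=nr+o(1)$, and we substitute $\beta=\Phi_n(s;t,t')$. The density of $S$ is $\{1+o(1)\}/(2h)$. By Lemma 4(b), this tooth contributes at most
$$\{1+o(1)\}\frac{2nh}{2\eta'nr\delta}\,\mathsf EI\{t,t',\Phi_n(S;t,t')\}=\{1+o(1)\}\frac{\eta r}{\eta'\delta}\,\mathsf EI\{t,t',\Phi_n(S;t,t')\}.$$
Only integers with $\delta-o(1)\le nr\le2\delta+o(1)$ occur, and for these $(r/\delta)\sum n^2=\{1+o(1)\}\mathsf E\alpha^2/r^2$. Lemma 4(c) now gives
$$\iint_{t<t'}\mathsf E\bar I\,dt\,dt'\le\{1+o(1)\}\frac\eta{\eta'}\frac{\mathsf E\alpha^2}{r^2}\,Q.\tag{3.9}$$

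For the lower bound, let $\nu(t,\omega)=\int_{-1/2}^{1/2}1_W(t,\omega+ry)\,dy$. We introduce a second angular variable $y\in\mathbb R/\mathbb Z$ and put
$$G=\{(t,\omega,y):\|y\|<\nu(t,\omega)/2\}.$$
For given $\omega$ and sign, consider
$$F=\{y:(t,\omega\pm ry)\in W\},\qquad F'=\{y':(t',\omega\pm\alpha\pm ry')\in W\}.$$
We regard these subsets of $[-1/2,1/2)$ as subsets of $\mathbb R/\mathbb Z$. Their measures are $\nu(t,\omega)$ and $\nu(t',\omega\pm\alpha)$.

By (3.8) and the uniformity of $\omega$, $\bar I$ is at least the average over $\omega$ and the sign of
$$\frac1{2w}\int_{F^c}\int_{F'}1\{\|y'-y-b\|\le w\}\,dy'dy=|F'|-\frac1{2w}\int_F\int_{F'-b}1\{\|y'-y\|\le w\}\,dy'dy.$$
By (I2), the right side does not increase when $F$ and $F'-b$ are replaced by arcs centered at zero. This removes $b$ and leaves, for fixed $\alpha$ and uniform $(\omega,y)$,
$$\bar I(t,t',\alpha)\ge\Pr\{(t,\omega,y)\notin G,\ (t',\omega\pm\alpha,y+\eta'\alpha U)\in G\}.$$

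At each level $t$, the sets $G$ and $W$ occupy the same fraction, so $\mathsf Em_G=m$. Also $\int u_G(\omega,y)\,dy=\int_{-1/2}^{1/2}u(\omega+ry)\,dy$, so $|\hat u_G(k,0)|\le|\hat u(k)|$. We apply Lemma 3 with $\mathcal K=\{(0,0),(\pm1,0)\}$, using (3.5) and Lemma 2(a), to obtain
$$\iint_{t<t'}\mathsf E\bar I\,dt\,dt'\ge(1-\gamma)\min\{4,(\eta'/\eta_c)^2\}\frac{\mathsf E\alpha^2}2\,m-o(D).\tag{3.10}$$
Together, (3.7), (3.9) and (3.10) give (3.3) with $C_0=0$. This leads to our main result.

**Theorem 2.** *For every $\gamma>0$ there is $c>0$ with the following property. If $r\le cR$ and $(1+\gamma)h_c\le h\le r$, then every window $W$ of area $\pi R^2$ satisfies*
$$p(B)-p(W)\ge c\,\frac rR\,D(W).$$
*In particular, discs are the only maximizers of $p$, up to null sets.*

*Proof.* First restrict $h/r^2$ to a compact subinterval of $(\eta_c,\infty)$. If no $c$ works, there is a sequence with $r\to0$ and $P(W)-P(B)<o(1)\,rD$, and necessarily $D>0$. Since $D\le2\pi$, a subsequence satisfies (C1) and (C2) with $\eta>\eta_c$. We have just proved (3.3) with $C_0=0$ for such a sequence, so Lemma 2(b) gives a contradiction.

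In general, let $\eta_1=(1+\gamma)\eta_c$. The map $s\mapsto1/s$ sends the bin to an interval of length $2h/(r^2-h^2)\ge2\eta_1$, possibly infinite. Cut this interval into pieces with lengths in $[2\eta_1,4\eta_1]$. The corresponding sub-bins $[r_i-h_i,r_i+h_i]$ have $r_i\le2r$ and
$$\eta_1(1-4\eta_1^2r_i^2)\le h_i/r_i^2\le2\eta_1.$$
For small $r$, the first case applies to all of them with one constant. The function $p$ is a weighted average of its versions for the sub-bins. The same average of the $r_i$ is at least $\mathsf E(S)/2\ge r/2$, and the result follows. ∎

By Theorem 1 with $\kappa=0$, the constant $\eta_c$ cannot be replaced by a smaller one.

### 3.4. Arbitrary bandwidths

Now let $h=0$, so that $S=r$. The teeth of the comb shrink to points, but we can still vary the angle of a chain by varying its middle level. Fix $\delta$ so that (3.5) holds with $\gamma=1/4$ and $\eta'=1$. Lemma 3, applied to $W$ on the circle with shift $\pm\alpha$, and Lemma 2(a) give
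$$\iint_{t<t'}\mathsf EI(t,t',\alpha)\,dt\,dt'\ge\tfrac32\,\mathsf E(\alpha^2)\,m-o(D).\tag{3.11}$$
We bound the left side from above, splitting it at $\tau=Kr$, where $K=240/\delta$.

Suppose that $\tau\ge Kr$. For $1/3\le v\le2/3$, put $t''=t+v\tau$ and
$$\Psi_n(v)=\Phi_n(r;t,t'')+\Phi_n(r;t'',t').$$
By Lemma 4,
$$\Psi_n=2nr+o(1),\qquad\Psi_{n+1}-\Psi_n=\{2+o(1)\}r,\qquad\Psi_n'=-\{1+o(1)\}nr\tau.$$
Near any $\beta\in[\delta,2\delta]$, the ranges of the $\Psi_n$ thus have length $\{1+o(1)\}\beta\tau/6$ and advance in steps of $\{2+o(1)\}r$. So $\beta$ lies in at least $\{1-o(1)\}\beta\tau/(12r)-1$ of them. By the choice of $K$, this number is eventually at least $0.9\,\beta\tau/(12r)$.

Dividing by this multiplicity and substituting $\beta=\Psi_n(v)$, we find
$$\mathsf EI(t,t',\alpha)\le\{1+o(1)\}\frac{20r}{3\delta}\sum_n\int_{1/3}^{2/3}I\{t,t',\Psi_n(v)\}\,dv,$$
where the sum is over $\delta-o(1)\le2nr\le2\delta+o(1)$. The maps $(t,t')\mapsto(t,t'')$ and $(t,t')\mapsto(t'',t')$ are injective, with Jacobians $v$ and $1-v$. By (3.6) and Lemma 4(c),
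$$\iint_{t<t'}I\{t,t',\Psi_n(v)\}\,dt\,dt'\le\Big(\frac1v+\frac1{1-v}\Big)n^2Q\le\frac92n^2Q.$$
Here $\sum n^2=\{1+o(1)\}7\delta^3/(24r^3)$ and $\mathsf E\alpha^2=7\delta^2/3$. The region $\tau\ge Kr$ therefore contributes at most $\{5/4+o(1)\}\mathsf E(\alpha^2)Q/r^2$ to the left side of (3.11).

For $\tau<Kr$, let $\bar v(t)$ be the fraction of the circle at level $t$ that lies in $V$. If $t$ and $t'$ have the same sign, then $I(t,t',\cdot)\le\bar v(t)+\bar v(t')$. Pairs of opposite signs cover an area of at most $K^2r^2$. Since $0\le\bar v\le1$ and $\int|t|\bar v(t)\,dt=m$, we have $\int\bar v\le2\sqrt m$. This region therefore contributes at most
$$4Kr\sqrt m+K^2r^2\le\tfrac14\mathsf E(\alpha^2)\,m+Cr^2.$$
Comparing with (3.11) gives $Q\ge\{1-o(1)\}r^2m-o(r^2D)-Cr^4$, which implies (3.3).

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for $r\le cR$, $0\le h\le r$, and every window $W$ of area $\pi R^2$,*
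$$p(W)-p(B)\le C\Big(\frac rR\Big)^3-c\,\frac rR\,D(W).$$
*Any window with $p(W)\ge p(B)$ then differs from some disc of radius $R$ by a set of area at most $CrR$. If also $h\le0.86h_c$, and in particular if $h=0$, then*
$$c\Big(\frac rR\Big)^3\le\sup_Wp(W)-p(B)\le C\Big(\frac rR\Big)^3.$$

*Proof.* If the first inequality fails for $h=0$, there are windows $W_k$ and distances $r_k\le1/k$ with
$$P(W_k)-P(B)<r_kD(W_k)/k-kr_k^3.$$
This sequence satisfies (C1) and (C2), and hence (3.3). That contradicts Lemma 2(b) for large $k$. For $h>0$, average the inequality over $S$, using $S\le2r$ and $\mathsf ES\ge r$.

The second claim follows from (1.1). The last lower bound is Theorem 1, with $\mu\ge3/4-0.86^2>0$. ∎

## 4. Application to the Landy–Szalay Estimator

The quantity $p$ controls the leading term of the variance. Under complete spatial randomness, the bounds above are strong enough to order the exact variances too.

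Let $X_1,\dots,X_N$ be independent and uniform on $W$, with $N\ge2$, $h>0$ and $p(W)>0$. Put
$$k(x,y)=1\{r-h\le|x-y|\le r+h\},\qquad k_1(x)=\mathsf Ek(x,X_1),\qquad k_0=\mathsf Ek_1(X_1).$$
With an infinite random catalog, the Landy–Szalay estimator is
$$\hat\xi=\frac1{N(N-1)k_0}\sum_{i\ne j}\{k(X_i,X_j)-k_1(X_i)-k_1(X_j)+k_0\}.$$
This is a degenerate U-statistic with mean zero, and its kernel has variance $k_0-2\mathsf Ek_1(X_1)^2+k_0^2$. For $R=1$ we thus recover the formula of Landy and Szalay (1993),
$$\frac{N(N-1)}2\,\mathrm{Var}(\hat\xi)=\frac1{4rh\,p(W)}-\frac{2p_2(W)}{p(W)^2}+1.\tag{4.1}$$
Here $p_2(W)=\Pr(X+Z\in W,\ X+Z'\in W)\le p(W)$, with $Z'$ an independent copy of $Z$.

To bound $p_2$, center $W$ as in Section 3.1. If $x$, $x+Z$ and $x+Z'$ all lie in $W$, then so does the one farthest from the origin. For $W=B$ the converse also holds. Hence $\pi p_2(W)\le\int_WT$, with equality for $B$. Here $T(y)\in[0,3]$ is the sum, over the three points, of the probability that the point is outermost when it is placed at $y$.

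The function $T$ is radial. Each of its three events is the intersection of two events of the form $\cos\angle(y,Y)<-|Y|/(2|y|)$, with $Y$ isotropic and $|Y|\le4r$. So $T$ is uniformly Lipschitz on $1/2\le|y|\le2$, and it differs from its value on the unit circle by at most $C|\psi|$ everywhere. Since $|W|=|B|$, we conclude that
$$p_2(W)\le p_2(B)+CD(W).\tag{4.2}$$

**Theorem 4.** *For every $\gamma>0$ there is $c>0$ such that the following hold for $r\le cR$ and all $N\ge2$, under complete spatial randomness and with an infinite random catalog.*

*(a) If $(1+\gamma)h_c\le h\le r$, discs uniquely minimize $\mathrm{Var}(\hat\xi)$, up to null sets, among windows of area $\pi R^2$ with $p(W)>0$.*

*(b) If $h>0$ and $\mu\ge\gamma$, the cogwheel of Theorem 1 has smaller variance than the disc.*

*Proof.* (a) Let $\Delta$ be the value of (4.1) for $W$ minus its value for $B$. We have $1/(4rh)\ge1/(4r^2)>4$ and $p(B)\ge1/2$ for small $r$. If $p(W)\le p(B)/2$, then $p_2\le p$ gives
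$$\Delta\ge\frac{2\{1/(4rh)-2\}-1/(4rh)}{p(B)}>0.$$
Otherwise $1/4\le p(W)\le p(B)$, and (4.2) and Theorem 2 give
$$\Delta\ge\Big(\frac1{4r^2}-C\Big)\{p(B)-p(W)\}-CD(W)\ge\Big(\frac cr-C\Big)D(W).$$
For small $r$, this is positive unless $W$ is a disc.

(b) Here $h\le\eta_cr^2$. By Theorem 1, the first term of (4.1) is smaller for the cogwheel by at least $\gamma^2/(32\pi^3\eta_c)-O(r)$. For both windows, $2p_2/p^2=2+O(r)$. ∎

For fixed $r$ and a growing window, $h_c$ is of order $|W|^{-1/2}$. Bandwidths of the AMSE-optimal order $|W|^{-1/5}$ are therefore eventually above it. Indeed, for a disc, the assumption $|W_0|h^2\to\infty$ made by Jang and Loh (2017) is equivalent to $h/h_c\to\infty$. In their asymptotic regime, the disc is eventually the exact minimizer of the variance term.

## 5. Conclusion

At distances that are short relative to the window, the disc is the best planar window for counting pairs once the bandwidth exceeds $\sqrt3\,r^2/(2\pi R)$ by a fixed factor, and this constant is sharp. Narrower bins can resonate with a toothed boundary. The resulting gain is only of order $(r/R)^3$, so little is lost in practice by using a circular plot.

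Several questions remain. We have not computed how small $r/R$ must be. When $2\pi R/r$ is far from an integer, our results do not decide the range between $(1-\kappa^2)^{1/2}h_c$ and $h_c$. We have found the order of the best gain, but not its constant or the optimal shape of the cogs. Finally, for a clustered process the window also affects the bias and the lower-order terms of the variance, and we have not optimized these.
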